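# The Nondeterministic State Complexity of Simple Deterministic Finite-Memory Automata over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted to an alphabet of $N$ symbols, the language of a simple deterministic finite-memory automaton is regular, and its minimum deterministic finite automaton has $\Theta(N^d)$ states for an integer $d$. We ask how the size of a minimum *nondeterministic* finite automaton can grow with $N$.

We first show that one finite-memory automaton can force the nondeterministic automata for its restrictions to solve a regular family of distributed storage problems. We then make such a family check the binary digits of a real number.

It follows that, for every real $\alpha>0$ whose digits are computable in sublinear space, there is an automaton for which the size lies between $N^\alpha$ and $N^\alpha(\log N)^{O(1)}$. This covers all positive algebraic numbers and $\pi$. Moreover, it is undecidable whether the size is $o(N)$, even for a fixed number of windows.

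## 1 Introduction

Kaminski and Francez [10] introduced finite-memory automata, which read strings over an infinite alphabet and keep some of the symbols in finitely many windows. Over any finite part of the alphabet, such an automaton accepts a regular language. Sakamoto [15] built his study of *simple* deterministic finite-memory automata, those whose windows are initially empty, on these finite restrictions. He decides equivalence by comparing two restrictions, learns an automaton by learning a restriction, and measures the learning time by the size of a minimum deterministic finite automaton for a restriction. Following him, we write dfma# for a simple deterministic finite-memory automaton.

It is therefore natural to ask how large a finite automaton for the restriction to $N$ symbols must be. For deterministic automata, the answer follows from the Myhill–Nerode theory of [3]. Up to renaming of symbols the language has finitely many residuals, and each depends on a least finite set of symbols. If the largest of these sets has $d$ elements, then a minimum deterministic automaton has $\Theta(N^d)$ states. The exponent simply counts the symbols that must be remembered.

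We study the same question for nondeterministic automata. For a dfma# $\mathcal A$, let $\nu_{\mathcal A}(N)$ be the least number of states of a nondeterministic automaton for its restriction to $N$ symbols. To check that two symbols are equal takes $\Theta(N)$ states. To check that they differ takes only $O(\log N)$, because one can guess a bit in which they differ. One might thus expect an integer power of $N$, up to logarithmic factors. But consider the complement of $\{abba \mid a\ne b\}$. To accept $aaaa$ safely, it is enough to compare half of the bits of the first two symbols and the other half of the bits of the last two. This language needs $\Theta(\sqrt N)$ states.

Our main result is that the exponent is subject to no algebraic restriction at all. For every real $\alpha>0$ whose $n$th binary digit is computable in space $o(n)$, we construct a dfma# $\mathcal A$ with
$$N^\alpha\ \le\ \nu_{\mathcal A}(N)\ \le\ N^\alpha(\log N)^{O(1)} .$$
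For instance, there is a dfma# whose restrictions need $N^{\pi+o(1)}$ states. The number of windows is $O(1+\alpha^2)$, regardless of the program that computes the digits. The same construction shows that it is undecidable whether $\nu_{\mathcal A}(N)=o(N)$.

As far as we know, the possible growth rates of $\nu_{\mathcal A}$ have not been considered before. The closest work is that of Ben-Basat, Gabizon and Zehavi [2], who construct small nondeterministic automata for one family of such restrictions, the strings of $k$ distinct symbols. Danieli [5] observes that a finite-memory automaton can be more succinct than a finite automaton for its restriction. In form, our theorem resembles Frankl's realization of rational exponents by set systems [7], and Hochman and Meyerovitch's realization of real numbers as entropies of tiling systems [8].

We borrow several ideas. Guessing a differing bit and splicing accepting computations are standard in communication complexity [11]. Our storage systems extend the storage codes over graphs studied by Li and Sun [12] to hypergraphs. Tight capacities are used to control entropies in network coding, for example by Chan and Grant [4]. Finally, we use a version of the method of invalid computations [9].

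The plan is as follows. Section 2 fixes notation. Section 3 gives two small examples and translates storage systems into dfma#'s. Section 4 constructs the storage systems, proves them correct and derives the main theorems. Section 5 lists what remains open.

## 2 Preliminaries

Let $\hat\Sigma=\{a_0,a_1,\dots\}$ and $\Sigma_N=\{a_0,\dots,a_{N-1}\}$, where always $N\ge2$. The $i$th symbol of a string $u$ is $u[i]$. An *nfa* is a nondeterministic finite automaton without empty moves. It may have several initial states.

**Definition 1 ([10], [15]).** *A dfma# with $k$ windows consists of a finite set $S$ of states, an initial state, a set of final states, and mappings $\rho:S\to\{1,\dots,k\}$ and $\mu:S\times\{1,\dots,k\}\to S$. All windows are initially empty. Suppose that it reads $a$ in state $p$. If some window contains $a$, let $i$ be that window. Otherwise let $i=\rho(p)$ and write $a$ into window $i$. The next state is $\mu(p,i)$. The language $L(\mathcal A)\subseteq\hat\Sigma^*$ consists of the strings that lead to a final state.*

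**Definition 2.** *We denote by $\nu_{\mathcal A}(N)$ the least number of states of an nfa accepting $L(\mathcal A)\cap\Sigma_N^*$. If $\log_N\nu_{\mathcal A}(N)$ converges, its limit is the exponent of $\mathcal A$.*

We describe dfma#'s by means of *register machines*. Such a machine is deterministic, reads its input once, and has a finite control and finitely many initially empty registers. In each step it may test equalities among the registers and the input symbol, and copy any of these into registers. The following simulation is standard (cf. [10]).

**Lemma 1.** *A machine with $k$ registers can be effectively converted into a dfma# with $k+1$ windows.*

*Proof.* A state consists of the control state and a partial mapping $f$ that tells which window holds the content of each nonempty register. Let $\rho$ select the least window outside the range of $f$. If a step uses window $i$, then afterwards window $i$ holds the input symbol, and the windows in the range of $f$ are unchanged. No symbol occurs in two windows. Hence the input equals register $x$ iff $f(x)=i$, and registers $x,x'$ are equal iff $f(x)=f(x')$. Copying only changes $f$. □

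Put $\ell=\lceil\log_2N\rceil$, so that $2^\ell<2N$. When building nfa's, we identify the symbols of $\Sigma_N$ with distinct strings of $\ell$ bits, with positions $0,\dots,\ell-1$. An nfa *confirms* that two input symbols differ by guessing a position and remembering one bit. This multiplies its number of states by $O(\ell)$.

Entropy $H$ and mutual information $I$ are taken to base $N$. For a family of random variables $X_e$, we write $X_\Lambda=(X_e)_{e\in\Lambda}$. We use the chain rule and its consequence
$$I(A,A';B,B')\le I(A;B)+H(A'\mid A)+H(B'\mid B).\tag{1}$$

## 3 Expressing storage systems by dfma#'s

In this section, we show how a dfma# can prescribe what the states of an nfa must reveal about its input. Fix an even number $r\ge2$.

**Definition 3.** *For $u,v\in\hat\Sigma^m$, the string $B(u,v)=(uvvu)^{r/2}$ is a block of width $m$. It consists of $r$ pairs $uv,vu,\dots,uv,vu$. The midpoint of a pair is the place between its two halves.*

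**Lemma 2.** *(a) Suppose that an nfa has paths labelled $B(u,u)$ and $B(v,v)$ whose states agree at each of the $r$ midpoints. Then it has a path labelled $B(u,v)$ with the same first and last states as the former path.*

*(b) Fix at most $t$ of the $m\ell$ bit positions of a string in $\Sigma_N^m$. An automaton reading $B(u,v)$ can test whether $u$ and $v$ agree in these positions while remembering at most $\lceil t/r\rceil$ input bits at a time.*

*Proof.* For (a), start on the first path and change paths at every midpoint. The label is $u\cdot vv\cdot uu\cdots vv\cdot u$, and we finish on the first path because $r$ is even. For (b), divide the positions evenly into $r$ groups, and compare the halves of the $i$th pair on the $i$th group. □

This already gives all positive rational exponents.

**Proposition 1.** *The complement of $\{B(u,v)\mid u,v\in\hat\Sigma^m,\ u\ne v\}$ is accepted by a dfma# $\mathcal A$ with $\nu_{\mathcal A}(N)=\Theta(N^{m/r})$.*

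*Proof.* The automaton exists by Lemma 1. In an nfa for the restriction, fix an accepting run on each $B(u,u)$. By Lemma 2(a), the states at the midpoints determine $u$. Hence $\nu_{\mathcal A}(N)^r\ge N^m$.

Conversely, a string that is not a block has the wrong length or fails one required equality. These strings are accepted with $O(\ell)$ states. Add the automaton of Lemma 2(b) for all $m\ell$ positions. □

Even very short forbidden strings can make the precise order of growth a hard problem. Let $\mathrm{rs}(N)$ be the least number of vertices in a tripartite system of $N$ triples such that no two triples share two vertices and no three triples meet pairwise in three distinct vertices. Ruzsa and Szemerédi [14] proved that the maximum number of such triples on $n$ vertices is $o(n^2)$ and, using Behrend's sets [1], at least $n^2e^{-O(\sqrt{\log n})}$.

**Proposition 2.** *Let $\mathcal A$ accept the complement of $\{xyzx\mid x,y,z\in\hat\Sigma\text{ are not all equal}\}$. Then $\nu_{\mathcal A}(N)=\Theta(\mathrm{rs}(N))$. In particular, the exponent is $1/2$, but $\nu_{\mathcal A}(N)/\sqrt N\to\infty$.*

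*Proof.* Triples $(p_a,q_a,s_a)$, $a\in\Sigma_N$, form a system as above iff
$$p_x=p_y,\quad q_y=q_z,\quad s_z=s_x\quad\text{imply}\quad x=y=z .$$
Indeed, a counterexample with two distinct symbols is a pair of triples sharing two vertices, and one with three distinct symbols is a forbidden configuration of three triples.

Given an nfa, take the three inner states of an accepting run on each $aaaa$, in three disjoint copies of the state set. The implication holds, since its hypothesis yields an accepting run on $xyzx$. Thus $\mathrm{rs}(N)\le3\nu_{\mathcal A}(N)$.

Given a system, use its vertices as states, and add an initial and a final state. For each $a$, add a path labelled $aaaa$ through $p_a,q_a,s_a$. No forbidden string is accepted. A further $O(\ell)$ states accept the strings whose length is not four or whose ends differ. □

We now turn to the general construction.

**Definition 4.** *A storage system has finitely many sources and nodes. Each node $j$ has a set $E_j$ of sources, called its scope. There is also a set of demands $(D,e)$, where $D$ is a nonempty set of nodes and $e\in E_j$ for all $j\in D$.*

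1. *Let the $X_e$, one for each source, be independent and uniform on some $\Sigma_N$. A code of size $\kappa$ gives each node $j$ a function $M_j$ of all these variables, such that $H(M_j)\le\kappa$, and $M_D$ determines $X_e$ for every demand $(D,e)$.*
2. *A layout of size $\kappa$ consists of possibly empty intervals $I_{j,e}\subseteq[0,1)$ for $e\in E_j$, such that $\sum_e|I_{j,e}|\le\kappa$ for every $j$, and $\bigcup_{j\in D}I_{j,e}=[0,1)$ for every demand $(D,e)$.*

A code may mix the sources arbitrarily and ignores scopes. In a layout, a node merely holds pieces of the sources in its scope. Codes will give our lower bounds and layouts our upper bounds.

**Definition 5.** *A program with $m$ names uses the names $1,\dots,m$ for sources and, separately, for nodes. It is a string of instructions of three kinds.*

- $\mathsf{source}(x)$ *creates a source named $x$.*
- $\mathsf{node}(y,U)$ *creates a node named $y$, whose scope consists of the sources currently named in $U$.*
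- $\mathsf{demand}(D,x)$ *adds the demand formed by the nodes currently named in $D$ and the source currently named $x$.*

*When a name is given to a new object, its previous holder loses it for good. Every name referred to must have a holder, and every demand must satisfy Definition 4. Thus a program describes a storage system.*

Let $\Pi$ be a regular set of programs with $m$ names. Fix a mapping from some $\{0,1\}^f$ onto the finite set of instructions.

A *frame* consists of $f$ blocks of width one followed by one block of width $m$. A block $B(a,b)$ of width one stands for $0$ if $a=b$ and for $1$ otherwise, so each frame spells an instruction. A string is *well formed* if it is a concatenation of frames.

Suppose that a well-formed string spells a program, and that node $j$ is created by a frame whose last block is $B(u,v)$. We call this the *block of $j$*, and call $j$ *uneven* if $u\neq v$. If $e\in E_j$ has the name $x$, put $Q_{j,e}=\{u[x],v[x]\}$. A demand $(D,e)$ is *violated* if the sets $Q_{j,e}$, $j\in D$, are all the same two-element set.

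**Definition 6.** *A string is bad if it is well formed, spells a program in $\Pi$, has at most $m$ uneven nodes, and violates some demand. Let $L_\Pi$ be the set of strings that are not bad.*

**Lemma 3.** *$L_\Pi$ is accepted by a dfma# $\mathcal A$ with $2m(m+1)+1$ windows, computable from $\Pi$ and $r$.*

*Proof.* A register machine uses $2m$ registers to keep the first pair of the current block. With these it checks the form of the block and decodes the instructions. For each node name, another $2m$ registers keep the first pair of the block of its holder, so each demand can be tested when it is issued. The control runs a deterministic automaton for $\Pi$ and counts uneven nodes up to $m+1$. Apply Lemma 1. □

**Lemma 4.** *For every $N$, each system described in $\Pi$ has a code of size $r\log_N\nu_{\mathcal A}(N)$.*

*Proof.* Fix a minimum nfa and a program in $\Pi$. For a choice $X$ of source values in $\Sigma_N$, define $u_j(X)\in\Sigma_N^m$ as follows. Its $x$th symbol is $X_e$ if $e\in E_j$ has the name $x$, and its remaining symbols are $a_0$. Let $w(X)$ spell the program, with $B(u_j(X),u_j(X))$ as the block of $j$. All other blocks are fixed blocks over $\{a_0,a_1\}$.

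No demand is violated in $w(X)$, so we can fix an accepting run on it. Let $M_j(X)$ be the tuple of states of this run at the $r$ midpoints in the block of $j$. Then $H(M_j)\le r\log_N\nu_{\mathcal A}(N)$.

Let $(D,e)$ be a demand, and suppose that $M_D(X)=M_D(X')$. In $w(X)$, replace the block of each $j\in D$ by $B(u_j(X),u_j(X'))$. By Lemma 2(a), the new string is accepted. It spells the same program, has at most $|D|\le m$ uneven nodes, and has $Q_{j,e}=\{X_e,X'_e\}$ for all $j\in D$. Since it is not bad, $X_e=X'_e$. □

**Lemma 5.** *If each system described in $\Pi$ has a layout of size $\kappa\ge1$, then $\nu_{\mathcal A}(N)=O(N^{\kappa/r}(\log N)^c)$ for a constant $c$.*

*Proof.* We take the union of four nfa's. The first accepts the strings that are not well formed, by checking the length or confirming that one required equality fails. The other three then need only behave correctly on well-formed strings.

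All three decode the instructions. On a block $B(a,b)$ of width one, they either confirm $a\ne b$ or test $a=b$ by Lemma 2(b). The second nfa accepts if the string of instructions is not in $\Pi$. The third accepts after confirming that $m+1$ nodes are uneven. It remains to treat strings that spell a program in $\Pi$ and have at most $m$ uneven nodes. Among these, the fourth nfa must accept exactly those that violate no demand.

It begins by guessing a set $Z$ of at most $2m^4$ bit positions. Write $Q^Z_{j,e}$ for the set of restrictions to $Z$ of the symbols in $Q_{j,e}$. It then proceeds as follows.

- Before the block of a node $j$, it guesses the sets $Q^Z_{j,e}$, and intervals $\hat I_{j,e}$ of bit positions with $\sum_{e\in E_j}|\hat I_{j,e}|\le\kappa\ell+m$. It keeps these data as long as $j$ has a name.
- While reading the block, it verifies the sets $Q^Z_{j,e}$. For all $e$ with $|Q^Z_{j,e}|=1$, it also tests that the symbols of $Q_{j,e}$ agree on $\hat I_{j,e}$. These tests together are one application of Lemma 2(b).
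- At a demand $(D,e)$, it continues iff the sets $Q^Z_{j,e}$, $j\in D$, are not all equal, or they are singletons and the intervals $\hat I_{j,e}$, $j\in D$, cover all $\ell$ positions.

It accepts if it reaches the end.

Suppose that $(D,e)$ is violated, with common set $\{a,b\}$. The sets $Q^Z_{j,e}$ are then all equal. A run that passes this demand has therefore verified that $a$ and $b$ agree in every position, which is impossible.

Suppose that no demand is violated. The blocks of uneven nodes contain at most $2m^2$ different symbols. Choose $Z$ to distinguish every two of them. Take a layout and put $\hat I_{j,e}=\{t\mid t/\ell\in I_{j,e}\}$. These intervals have at most $\ell|I_{j,e}|+1$ elements, and they cover all positions at each demand. By the choice of $Z$, the set $Q^Z_{j,e}$ is a singleton only if $Q_{j,e}$ is, so all agreement tests succeed. The run could stop at $(D,e)$ only if the sets $Q^Z_{j,e}$ were all the same two-element set. All nodes of $D$ would then be uneven, and by the choice of $Z$ the demand would be violated. Hence the run accepts.

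A state of any of the four automata consists of a bounded amount of control information, a bounded number of integers in $[0,\ell]$, and at most $\lceil(\kappa\ell+m)/r\rceil$ bits remembered for Lemma 2(b). The bound follows from $2^\ell<2N$. □

Lemmas 3, 4 and 5 together give the following.

**Theorem 1.** *Let $\Pi$ be a regular set of programs with $m$ names, let $\kappa\ge1$, and let $r\ge2$ be even. Suppose that every system described in $\Pi$ has a layout of size $\kappa$, and that for every $\gamma>0$ one of them has no code of size $\kappa-\gamma$. Then from $\Pi$ and $r$ one can compute a dfma# $\mathcal A$ with $2m(m+1)+1$ windows such that, for some constant $c$,*
$$\nu_{\mathcal A}(N)\ge N^{\kappa/r}\ \text{ for all }N,\qquad \nu_{\mathcal A}(N)=O\big(N^{\kappa/r}(\log N)^c\big).$$

## 4 Exponents of dfma#'s

We now produce families to which Theorem 1 applies with a prescribed $\kappa$. Subsection 4.1 turns alleged computations of a counter machine into linear inequalities, and these into storage systems. Subsection 4.2 analyses both steps. Subsection 4.3 shows that the family is regular and proves the main theorems.

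### 4.1 Construction

A *counter machine* has a finite control and three counters, initially zero, and runs forever. Each step is determined by the control state and by which counters are zero. It changes the state, adds a vector in $\{-1,0,1\}^3$ to the counters without making any negative, and may print a bit.

**Definition 7.** *Number the steps of a counter machine $0,1,2,\dots$. Let $n_i$ be the number of bits printed before step $i$, and let $h_i$ be one more than the largest counter value after step $i$. The machine is frugal if*
$$\sum_{i\ge0}2^{-n_i}h_i^2\le3 .$$
*A frugal machine prints infinitely many bits $d_1,d_2,\dots$. Its value is $\beta=\sum_{n\ge1}d_n2^{-n}$.*

Put $K=2^{11}$. Through Lemma 11, we fix a frugal machine with value $\beta$, integers $P\ge3$ and $C\ge0$, and a real $\tau\in[0,1]$, such that $\kappa=P+\tau$ satisfies
$$K(\kappa-1+\tau)=C+\beta.\tag{2}$$
The construction itself uses only the machine, $P$ and $C$.

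**Definition 8.** *The literals of a variable $v$ are $v$ and $1-v$. A linear system has finitely many variables, including $y_1$ and $y_2$, and finitely many constraints*
$$\lambda_1+\dots+\lambda_t\le b,\qquad 1\le t\le3,\quad b\in\{0,\dots,t\},$$
*where the $\lambda_i$ are literals of distinct variables. No constraint involves both $y_1$ and $y_2$. A $\delta$-solution gives the variables values in $[0,1]$ so that each left side is at most $b+\delta$. A solution is a $0$-solution.*

Every constraint below takes this form when its terms are rearranged. For example, $x\le x'+s$ means $x+(1-x')+(1-s)\le2$.

**From computations to linear systems.** For integers $p,q\ge0$, the *ramp* $R(p,q)$ has variables $s,x_0,\dots,x_{p+q+1}$, the constraint $x_0\le0$, and the *links*
$$x_t\le x_{t-1}+s\quad(1\le t\le p),\qquad x_t+s\le x_{t-1}\quad(p<t\le p+q+1).$$
Its *peak* is the variable $x_p$.

A *transcript* is any sequence $\mathbf c_0=\mathbf 0,\mathbf c_1,\dots,\mathbf c_T$ of vectors in $\mathbb N^3$ with $T\ge1$. Feed the zero patterns of these vectors to the control of the machine. For each $i<T$, it responds with a vector $\Delta_i$ and possibly a printed bit. Step $i$ is *correct* if $\mathbf c_{i+1}=\mathbf c_i+\Delta_i$.

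The linear system of the transcript is defined as follows. For each $i<T$ and each counter, let $p$ and $q$ be its entries in $\mathbf c_i+\Delta_i$ and $\mathbf c_{i+1}$. Include fresh copies of $R(p,q)$ and $R(q,p)$. Denote the six peaks for step $i$ by $\varphi_{i,1},\dots,\varphi_{i,6}$. Add variables $y_1,y_2$, $z_i=z_{i,0}$ for $i\le T$, and $z_{i,1},\dots,z_{i,7}$ for $i<T$. Their constraints are
$$z_0\le y_1,\qquad z_0\le y_2,$$
$$z_{i,t}\le z_{i,t-1}+\varphi_{i,t}\quad(1\le t\le6),\qquad z_{i,7}\le z_{i,6},$$
$$\begin{cases}z_{i+1}\le z_{i,6}&\text{if step $i$ prints nothing,}\\ z_{i+1}+d\le z_{i,6}+z_{i,7}&\text{if step $i$ prints $d$.}\end{cases}$$
The variables $z_i$ compare $y_1$ and $y_2$ with the printed digits by repeated doubling. An incorrect step allows a peak to rise, which cancels the rest of the comparison.

**From linear systems to storage systems.** Given a linear system, we take one source for each literal of each variable, and one *common source* $o$. The nodes are of two kinds.

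A *cell* $j$ has a set $\Lambda_j$ of literals and an integer *quota* $b_j\in[0,3]$.

- Each variable $v$ has a cell $j(v)$ with literals $\{v,1-v\}$ and quota $1$. For either literal $\lambda$ of $v$, we also write $j(\lambda)=j(v)$.
- Each constraint $\lambda_1+\dots+\lambda_t\le b$ has a cell with literals $\{\lambda_1,\dots,\lambda_t\}$ and quota $b$.
- Each of these cells $j$ is paired with a further cell $j'$, with $\Lambda_{j'}=\Lambda_j$ and $b_{j'}=|\Lambda_j|-b_j$. We call $j$ and $j'$ *partners*.

Every cell $j$ also has $P-b_j$ *padding sources* of its own. Its scope consists of these, $\Lambda_j$ and $o$.

The remaining nodes form two *hubs* $G_1$ and $G_2$ of $K$ nodes each. Hub $G_i$ has $C$ *ballast sources* of its own. The scope of each of its nodes consists of these, the source $y_i$ and $o$.

The demands are:

- (D1) $(\{j\},e)$, for each cell $j$ and each of its padding sources $e$;
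- (D2) $(\{j,j'\},\lambda)$, for partners $j,j'$ and $\lambda\in\Lambda_j$;
- (D3) $(\{j,j(\lambda)\},\lambda)$, for the cell $j$ of a constraint and $\lambda\in\Lambda_j$;
- (D4) $(\{j,g\},o)$, for each cell $j$ and each hub node $g$;
- (D5) $(G_i,e)$, for each ballast source $e$ of $G_i$, and $(G_i\cup\{j(y_i)\},y_i)$, for $i=1,2$.

The idea is as follows. In a code of size $\kappa$, each cell has room $\tau$ beyond its padding and its quota. If this room is spent on the common source, the cells obey the linear system. A cell could instead divert an amount $\varepsilon$ to relax the inequalities. But then every hub node must hold $\varepsilon$ more of the common source, so a hub loses $K\varepsilon$ of the room that it needs for $y_i$. Frugality ensures that this loss outweighs the gain.

### 4.2 Correctness

**Lemma 6.** *Every ramp is satisfied by setting all its variables to zero. If $p>q$, then $R(p,q)$ has a solution with peak $1$. In a $\delta$-solution of $R(p,p)$, the peak is at most $2(p+1)^2\delta$.*

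*Proof.* The first claim is clear. For the second, take $s=1/p$ and $x_t=\min(t,2p-t)/p$. For the third, adding all $2p+2$ constraints gives $x_{2p+1}+s\le(2p+2)\delta$. Adding the first $p+1$ then gives $x_p\le ps+(p+1)\delta\le(p+1)(2p+1)\delta$. □

**Lemma 7.** *(a) The linear system of every transcript has a solution with $y_1=y_2=\beta$.*

*(b) If all $T$ steps of the transcript are correct, then every $\delta$-solution satisfies*
$$\min(y_1,y_2)\ge\beta-2^{-n_T}-58\delta .$$

*Proof.* Let $\beta_n=\sum_{t\ge1}d_{n+t}2^{-t}\in[0,1]$. Then $\beta_0=\beta$ and $\beta_{n+1}+d_{n+1}=2\beta_n$.

(a) Let $i^*$ be the first incorrect step, or $T$ if there is none. Put $z_i=\beta_{n_i}$ for $i\le i^*$, and $z_{i,t}=z_i$ for $i<i^*$. The steps before $i^*$ are true steps of the machine, so their constraints hold. If $i^*<T$, Lemma 6 lets us give one peak $\varphi_{i^*,t^*}$ the value $1$. Put $z_{i^*,t}=z_{i^*}$ for $t<t^*$, and give all remaining $z$-variables the value $1$. All other ramps are set to zero.

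(b) By Lemma 6, each peak of step $i$ is at most $2h_i^2\delta$. Hence $z_{i,6}+\delta\le z_i+(12h_i^2+7)\delta\le z_i+19h_i^2\delta$. It follows that
$$z_{i+1}\le z_i+19h_i^2\delta\qquad\text{or}\qquad z_{i+1}\le2(z_i+19h_i^2\delta)-d,$$
according as step $i$ prints nothing or prints $d$. In both cases, the quantity $2^{-n_i}(z_i-\beta_{n_i})$ increases by at most $19\cdot2^{-n_i}h_i^2\delta$ from $i$ to $i+1$. It starts at $z_0-\beta$ and ends at a value of at least $-2^{-n_T}$. Frugality gives $z_0\ge\beta-2^{-n_T}-57\delta$. Finally, $y_1,y_2\ge z_0-\delta$. □

**Lemma 8.** *If a linear system has a solution with $y_1=y_2=\beta$, then its storage system has a layout of size $\kappa$.*

*Proof.* Write $[\lambda]$ for the value of a literal. The cell of a variable holds the interval $[[\lambda],1)$ of each of its two literals $\lambda$. For a constraint with bound $b$, choose numbers $s_\lambda$ with $[\lambda]\le s_\lambda\le1$ and sum $b$. Its cell holds $[0,s_\lambda)$ of each of its literals. Partners hold the complementary intervals. Each cell has now used exactly its quota, and (D2) and (D3) are met.

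Every cell also holds all of its padding and $[0,\tau)$ of $o$, for a total of $P+\tau=\kappa$. Every hub node holds $[\tau,1)$ of $o$. This meets (D1) and (D4), and leaves room $\kappa-1+\tau$ in each hub node.

Lay the $C$ ballast sources of $G_i$ and the part $[0,\beta)$ of $y_i$ end to end, and cut the result into $K$ equal pieces. By (2), one piece fits into each node of $G_i$. Since $j(y_i)$ holds $[\beta,1)$ of $y_i$, this meets (D5). □

The next lemma shows that mixing the sources gains nothing.

**Lemma 9.** *Suppose that the storage system of a linear system has a code of size $\kappa-\gamma$. Then there are $\varepsilon\ge0$ and a $22\varepsilon$-solution such that*
$$\min(y_1,y_2)\le\beta-2K\gamma-(K-8)\varepsilon .$$

*Proof.* In this proof, $H$ denotes entropy conditioned on all padding sources. We write $H'$ and $I'$ when we condition on $X_o$ as well. By (D1), the content $M_j$ of a cell determines its own padding, which has entropy $P-b_j$. Therefore
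$$H(M_j)\le b_j+\tau-\gamma.\tag{3}$$
Define
$$\varepsilon=\max_{j\text{ a cell}}\big(H'(M_j)-b_j\big).$$

We first show that cells with disjoint sets of literals are nearly independent. For partners $j,j'$, (D2) gives
$$|\Lambda_j|+H'(M_j,M_{j'}\mid X_{\Lambda_j})=H'(M_j,M_{j'})\le|\Lambda_j|+2\varepsilon .$$
Thus $\varepsilon\ge0$, and every cell satisfies
$$H'(M_j\mid X_{\Lambda_j})\le2\varepsilon.\tag{4}$$
Let $\lambda\in\Lambda_j$. Let $W$ consist of some sources outside $\Lambda_j$ and of the contents of $t$ cells whose sets of literals are disjoint from $\Lambda_j$. If $V$ is the tuple of all sources outside $\Lambda_j$, then (1) and (4) give
$$I'(X_\lambda;W\mid M_j)\le I'(X_{\Lambda_j},M_j;V,W)\le0+2\varepsilon+2t\varepsilon .$$
That is,
$$H'(X_\lambda\mid M_j,W)\ge H'(X_\lambda\mid M_j)-2(t+1)\varepsilon.\tag{5}$$

Next, we extract an approximate solution. Give each variable $v$ the value $[v]=H'(X_v\mid M_{j(v)})\in[0,1]$, and put $[1-v]=1-[v]$. We have
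$$H'(X_v\mid M_{j(v)})+H'(X_{1-v}\mid M_{j(v)})\ge2-H'(M_{j(v)})\ge1-\varepsilon .$$
Hence $H'(X_\lambda\mid M_{j(\lambda)})\ge[\lambda]-\varepsilon$ for every literal $\lambda$.

Consider a constraint $\lambda_1+\dots+\lambda_t\le b$ with cell $j$, and put $M^*=(M_{j(\lambda_1)},\dots,M_{j(\lambda_t)})$. By (D3), the pair $(M_j,M^*)$ determines $X_{\Lambda_j}$. The chain rule and (5), applied with at most two other cells, yield
$$b+\varepsilon\ge H'(M_j)\ge H'(X_{\Lambda_j}\mid M^*)=\sum_{i=1}^tH'(X_{\lambda_i}\mid M^*,X_{\lambda_1},\dots,X_{\lambda_{i-1}})\ge\sum_{i=1}^t([\lambda_i]-7\varepsilon).$$
Since $t\le3$, the values form a $22\varepsilon$-solution.

Finally, we estimate the room in a hub. Let $j_0$ be a cell attaining the maximum that defines $\varepsilon$. Its literals involve at most one of $y_1,y_2$. Choose $i$ so that they do not involve $y_i$, and put $j_1=j(y_i)$. By (3),
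$$H(X_o\mid M_{j_0})=1-H(M_{j_0})+H'(M_{j_0})\ge1-\tau+\gamma+\varepsilon .$$
For $g\in G_i$, (D4) gives
$$\kappa-\gamma\ge H(M_g\mid M_{j_0})=H(X_o\mid M_{j_0})+H'(M_g\mid M_{j_0}).$$
Hence $H'(M_g\mid M_{j_0})\le\kappa-1+\tau-2\gamma-\varepsilon$. Summing over the hub and using (2), we get
$$H'(M_{G_i}\mid M_{j_0})\le C+\beta-K(2\gamma+\varepsilon).\tag{6}$$

Let $Y$ be the tuple of ballast sources of $G_i$. By (D5), the pair $(M_{G_i},M_{j_1})$ determines $Y$ and $X_{y_i}$. So the left side of (6) is at least
$$H'(Y\mid M_{j_0},M_{j_1})+H'(X_{y_i}\mid M_{j_1},M_{j_0},Y).$$
The first term is at least $C-4\varepsilon$ by (1) and (4), because $Y$ is independent of the sources of literals. The second is at least $[y_i]-4\varepsilon$ by (5). Comparison with (6) gives $[y_i]\le\beta-2K\gamma-(K-8)\varepsilon$. □

### 4.3 Numbers of windows and states

**Lemma 10.** *From the machine, $P$ and $C$, one can compute a regular set of programs that describes exactly the storage systems of all transcripts. It uses $O(P)$ names, where the constant does not depend on the machine.*

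*Proof.* Write each vector of a transcript as a mark saying whether it is the last, then its zero pattern, and then its three entries in unary. The resulting strings form a regular set.

A finite transducer reading such a string can list the variables and constraints of the linear system. It simulates the control of the machine, so it knows $\Delta_i$ before it reads the entries of $\mathbf c_i$. Consider the two ramps $R(p,q)$ and $R(q,p)$ of one counter in step $i$.

- While reading $\mathbf c_i$, it lists the first $p$ links of $R(p,q)$. It also lists the last $p+1$ links of $R(q,p)$, in reverse order.
- While reading $\mathbf c_{i+1}$, it lists the remaining $q+1$ links of $R(p,q)$. It also lists the remaining $q$ links of $R(q,p)$, again in reverse order.

Each variable is introduced when first needed, and $x_0\le0$ is listed when $x_0$ is introduced. After $\mathbf c_{i+1}$, the transducer lists the $z$-constraints of step $i$. Call a variable *live* from its introduction until its last constraint is listed. At any time at most twelve ramps have live variables, and between links each of them has only $s$, its peak and its latest variable live. So the number of live variables is bounded by an absolute constant.

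We turn this listing into a program. It first creates $o$, the ballast sources, the sources of the literals of $y_1,y_2$, and the hubs. These keep their names permanently. By (2), $C\le K(P+1)$, so they take $O(P)$ names.

For each variable or constraint in the listing, the program then creates its new sources, its cell and the partner of that cell, and issues the demands that have become possible. Afterwards, only the two sources and the cell of each live variable need to keep their names. Thus $O(P)$ names suffice, and a finite transducer can manage them. The image of a regular set under a finite transducer is effectively regular [9]. □

**Lemma 11.** *For even $r\ge2$, one can compute from the machine, $P$, $C$ and $r$ a dfma# $\mathcal A$ with $O(P^2)$ windows such that $\nu_{\mathcal A}(N)\ge N^{\kappa/r}$ for all $N$, and $\nu_{\mathcal A}(N)=O(N^{\kappa/r}(\log N)^c)$ for some $c$.*

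*Proof.* We apply Theorem 1 to the programs of Lemma 10. By Lemmas 7(a) and 8, every system has a layout of size $\kappa$.

Let $\gamma>0$. Choose $T\ge1$ with $2^{-n_T}<2K\gamma$, and take the transcript with $T$ correct steps. If its storage system had a code of size $\kappa-\gamma$, then Lemmas 7(b) and 9 would give
$$\beta-2^{-n_T}-1276\,\varepsilon\ \le\ \beta-2K\gamma-2040\,\varepsilon$$
for some $\varepsilon\ge0$. This implies $2K\gamma\le2^{-n_T}$, a contradiction. □

It remains to supply frugal machines. We say that a real number is *computable in sublinear space* if some Turing machine, given $1^n$ on a read-only tape, outputs the $n$th digit after the point of a fixed binary expansion of the number, using $o(n)$ work cells.

**Lemma 12.** *Every $\beta\in[0,1]$ that is computable in sublinear space is the value of a frugal machine.*

*Proof.* Write $\beta=0.d_1d_2\cdots$, using $0.11\cdots$ if $\beta=1$. Keeping $n$ and the position of the input head in binary, a one-tape Turing machine can print these digits in order. It uses $o(n)$ cells, and hence $2^{o(n)}$ steps, until it prints $d_n$.

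Simulate it in the usual way [9, 13]: two counters hold the halves of the tape as numbers in a fixed base, and the third is used for multiplying and dividing by the base. Until $d_n$ is printed, the counter values and the number of steps are $2^{o(n)}$. Therefore $\sum_i2^{-n_i}h_i^2$ converges.

Now store $d_1,\dots,d_s$ in the control. The new machine prints them in its first $s$ steps, leaving the counters at zero. It then runs the old machine and suppresses its first $s$ outputs. The new sum is at most
$$2+\sum_i2^{-\max(s,n_i)}h_i^2 .$$
By dominated convergence, this is at most $3$ for large $s$. □

We arrive at the main result.

**Theorem 2.** *Let $\alpha>0$ be computable in sublinear space. Then there are a dfma# $\mathcal A$ with $O(1+\alpha^2)$ windows and a constant $c$ such that*
$$\nu_{\mathcal A}(N)\ge N^\alpha\ \text{ for all }N\ge2,\qquad\nu_{\mathcal A}(N)=O\big(N^\alpha(\log N)^c\big).$$
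*In particular, every positive real algebraic number, and also $\pi$, is the exponent of a dfma#.*

*Proof.* Let $r\ge2$ be the least power of two with $r\alpha>3$, and put $\kappa=r\alpha\le\max(6,2\alpha)$. Shifting the expansion of $\alpha$ gives $\kappa=P+\tau$, with an integer $P\ge3$ and $\tau=0.\tau_1\tau_2\cdots$. Put
$$\beta=0.\tau_{13}\tau_{14}\cdots,\qquad C=K(P-1)+\sum_{n=1}^{12}\tau_n2^{12-n}.$$
Then $K(\kappa-1+\tau)=K(P-1)+2^{12}\tau=C+\beta$, which is (2). By Lemma 12, $\beta$ is the value of a frugal machine. Lemma 11 gives $\mathcal A$.

For the last sentence, the $n$th binary digit of a fixed real algebraic number is computable from $1^n$ in logarithmic space by Datta and Pratap [6, Theorem 2]. The same holds for $\pi$ by Yap [16]; see also [6, Theorem 1]. □

**Theorem 3.** *There is a number $k$ such that both of the following are undecidable for dfma#'s $\mathcal A$ with at most $k$ windows: whether $\nu_{\mathcal A}(N)=o(N)$, and whether $\nu_{\mathcal A}(N)<N$ for some $N\ge2$.*

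*Proof.* It is undecidable whether a two-counter machine halts when started with zero counters [13]. Given such a machine, build a counter machine that idles for five steps and then simulates it step by step. The new machine prints $1$ in every step until the simulated machine halts, and $0$ in every step afterwards. It is frugal, since its sum is at most
$$2+2^{-5}\sum_{i\ge0}2^{-i}(i+2)^2=2+\tfrac{22}{32}.$$
Its value $\beta$ is less than $1$ if the given machine halts, and equals $1$ otherwise.

Take $P=3$, $C=4K-1$ and $r=4$. Then (2) holds with $\tau=1-2^{-12}(1-\beta)$. Lemma 11 effectively gives a dfma# with a bounded number of windows and with exponent $\kappa/4=1-2^{-14}(1-\beta)$. If the given machine halts, then $\nu_{\mathcal A}(N)=o(N)$. Otherwise $\nu_{\mathcal A}(N)\ge N$ for all $N\ge2$. □

## 5 Concluding remarks

We have compared two ways of measuring the finite restrictions of a dfma#. Minimum deterministic automata inherit the symmetry of the language under permutations of the alphabet, and their exponent is an integer. Nondeterministic automata may break this symmetry and remember parts of symbols. Their exponent can be any positive real computable in sublinear space, and a fixed number of windows suffices for all such reals in a bounded interval.

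We do not know whether every dfma# has an exponent, nor exactly which reals occur. Proposition 2 shows that determining $\nu_{\mathcal A}$ up to a constant factor for all $\mathcal A$ would include the Ruzsa–Szemerédi problem. It may nevertheless be possible to remove the logarithmic factor from Theorem 2, as Proposition 1 does for rational exponents. Finally, we have not tried to economize on windows, and it would be interesting to find the least number that allows an irrational exponent.
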